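# THE MEMORY NEEDED TO UPDATE THE LAGRANGE MULTIPLIER BY ONE LINEAR RULE AFTER EVERY BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric alternating direction method of multipliers renews the Lagrange multiplier by the same formula after each of its two subproblems. With three or more blocks this formula can fail. We ask how many vectors a multiplier rule must store if it is linear with constant scalar coefficients, reads only the constraint residuals, and is applied unchanged after every block. We require primal-dual convergence, from every initial point, on all separable convex programs with a saddle point and full column rank blocks. For $m$ blocks in cyclic order and a suitable proximal weight, the answer is exactly $\lceil m/2\rceil$. This number is attained by an explicit scheme that uses the residual from half a sweep earlier and has no correction step. A single rule serving every $m\le M$, where $M\ge2$, needs exactly $\frac12\sum_{n\le M}\varphi(n)$ vectors, with $\varphi$ Euler's function. For $m\ge3$, no rule of this kind converges under all reshufflings of the sweeps. Behind these results is a criterion for convergence with large proximal weight, which is necessary and sufficient apart from one borderline case.

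## 1. Introduction

We are concerned with the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

The functions $\theta_i$ are closed, proper and convex, the sets $\mathcal X_i\subseteq\mathbb R^{n_i}$ are closed and convex, and the matrices $A_i\in\mathbb R^{l\times n_i}$ have full column rank. We always assume that the Lagrangian of (1.1) has a saddle point.

The augmented Lagrangian method [14, 20] minimizes over all blocks jointly before it changes the multiplier. The alternating direction method of multipliers (ADMM) [9] minimizes over the blocks one after another, and its direct extension to $m\ge3$ may diverge [3]. Dai, Han, Yuan and Zhang [6] proposed to renew the multiplier as soon as each block has been computed. To describe this idea, let $t$ count single block updates and let $r^t=\sum_jA_jx_j^t-b$ be the current residual. The subproblems in [6] have the form

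$$x_i^{t+1}=\arg\min\Big\{\theta_i(x_i)-(\lambda^t)^TA_ix_i+\frac\mu2\|A_ix_i-A_ix_i^t\|_H^2\ \Big|\ x_i\in\mathcal X_i\Big\},\tag{1.2}$$

where $\mu>0$, the matrix $H$ is symmetric positive definite, and the other blocks stay fixed.

Minimizing the augmented Lagrangian with multiplier $\Lambda^t$ over one block is the case $\mu=1$, $\lambda^t=\Lambda^t-Hr^t$. Taking the step $\Lambda^t=\Lambda^{t-1}-\gamma Hr^t$ after every block therefore amounts to

$$\lambda^t=\lambda^{t-1}-(1+\gamma)Hr^t+Hr^{t-1}.\tag{1.3}$$

With $\gamma=1$, this is the scheme (1.10) from which [6] starts, and also the cyclic version of Bertsekas's incremental aggregated augmented Lagrangian method [1]. With $m=2$ and $0<\gamma<1$, it is the convergent strictly contractive Peaceman–Rachford method of [12].

The rule (1.3) is *stationary*: it is the same after every block, so no block is first or last. However, it need not converge for $m\ge3$; see [1, 11], and see [23] for the failure of problem-independent small dual steps in three-block ADMM. The usual deterministic remedies give up stationarity. The algorithm of [6] resets the multiplier and corrects all variables once per sweep (see also [22]). Gaussian back substitution [13], proximal Jacobian splitting [7] and the graph-based schemes of [2, 17] are likewise organized around complete sweeps. A stationary rule that stores one vector does work, in expectation and for the averaged iterates, if the blocks are sampled independently at random [8].

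This suggests a question. *Can some other stationary linear rule make the subproblems (1.2) converge in cyclic order, and how many vectors must it store?* We answer it for rules with constant scalar coefficients that are driven by the residuals. Convergence means that $(x^t,\lambda^t)$ tends to a saddle point for every instance of (1.1) and every initial point.

The answer is $\lceil m/2\rceil$ vectors. The delay of one step in (1.3) is right for two blocks because one step is then half a sweep. For even $m$, the rule

$$\lambda^t=\lambda^{t-1}-(1+\gamma)Hr^t+Hr^{t-m/2}\tag{1.4}$$

converges whenever $0<\gamma<1$ and $\mu\ge m^2/4$. For odd $m$, one averages the two nearest delays and takes $\mu\ge(m^2+1)/4$ (Theorem 4.4). No rule with less memory converges, whatever its coefficients and whatever $\mu$ (Corollary 6.2).

The reason is that the transfer function of a convergent rule must be real at all $m$-th roots of unity. Together with stability and two sign conditions, this property is also sufficient when $\mu$ is large (Theorems 4.5 and 5.3). Counting roots of unity then gives the exact memory needed for any finite set of block numbers (Theorem 6.1). The same obstruction shows that, for $m\ge3$, no finite memory suffices if the order may change arbitrarily between sweeps (Theorem 6.3).

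The closest negative results we know [1, 3, 11, 23] concern particular update formulas. Lower bounds on storage for whole classes of splitting methods were introduced by Ryu [21] and developed in [17, 18]. Those bounds count all variables carried between sweeps and allow different coefficients at different blocks. Ours counts storage in addition to the primal variables, and it measures the cost of stationarity. Indeed, the method of [7], executed one block at a time, needs only two extra vectors because it acts differently at the end of a sweep.

Several of our tools are classical. The construction of a Lyapunov function from a nonnegative trigonometric polynomial follows the G-stability theory of multistep methods [5]. Its refinement by a convexity inequality is a Zames–Falb multiplier [24]; see [16] for such techniques in optimization and [19] for a related Bregman term in two-operator splitting. Our divergent examples are homogeneous linear systems, as in [3]. The importance of symmetry for multi-block ADMM has been noted before, for instance in [15].

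Section 2 collects notation and elementary facts. Section 3 defines stationary rules and states the half-sweep scheme. Sufficient conditions for convergence are proved in Section 4 and necessary ones in Section 5. Section 6 determines the least memory and treats reshuffled orders, and Section 7 concludes.

## 2. Preliminaries

Let $f_i$ be the sum of $\theta_i$ and the indicator function of $\mathcal X_i$, and put $f(x)=\sum_if_i(x_i)$. A *saddle point* of (1.1) is a pair $(x^*,\lambda^*)$ with

$$A_i^T\lambda^*\in\partial f_i(x_i^*)\quad(i=1,\dots,m),\qquad\sum_iA_ix_i^*=b.\tag{2.1}$$

We write $\overline{\mathbb D}$ for the closed unit disc and $\mathbb T$ for the unit circle. The backward shift $W$ acts on sequences by $(Wu)^t=u^{t-1}$. For a polynomial $P$, we abbreviate $P(W)u$ to $Pu$. We use three standard facts.

- **(F1)** The Taylor coefficients at $0$ of a rational function tend to zero if and only if the function has no pole in $\overline{\mathbb D}$. They then decay geometrically.
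- **(F2)** Let the polynomial $a$ have no zero in $\overline{\mathbb D}$. If $(au)^t$ is bounded as $t\to\infty$, so is $u^t$. If $(au)^t\to v$, then $u^t\to v/a(1)$.
- **(F3)** (Fejér–Riesz) A Laurent polynomial with real coefficients that is nonnegative on $\mathbb T$ equals $|\psi|^2$ there, for some real polynomial $\psi$.

**Lemma 2.1.** *Let $P_k,Q_k$ be finitely many real polynomials with $\sum_k\operatorname{Re}(\overline{P_k}Q_k)=0$ on $\mathbb T$. Then there is a form $V^t=\sum_{i,j=0}^Nv_{ij}\langle u^{t-i},u^{t-j}\rangle$ with real coefficients such that every sequence $u$ in $\mathbb R^l$ satisfies*

$$\sum_k\big\langle(P_ku)^t,(Q_ku)^t\big\rangle=V^t-V^{t-1}.$$

*Proof.* Write the left side as $\sum\beta_{ij}\langle u^{t-i},u^{t-j}\rangle$. The hypothesis says that $\sum\beta_{ij}\cos((i-j)\vartheta)$ vanishes identically, so $\sum_{|i-j|=n}\beta_{ij}=0$ for each $n$. Put $\pi_n^t=\langle u^t,u^{t-n}\rangle$. The left side then equals

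$$\sum\beta_{ij}\big((W^{\min\{i,j\}}-1)\pi_{|i-j|}\big)^t.$$

Each polynomial $W^k-1$ is divisible by $1-W$, which gives the assertion. □

## 3. Stationary updating rules for the Lagrange multiplier

A *stationary rule with memory $d$* stores a list $s^t=(s_1^t,\dots,s_d^t)$ of vectors in $\mathbb R^l$ and computes

$$\lambda^t=c^Ts^t-e\,Hr^t,\qquad s^{t+1}=Es^t-g\,Hr^t.\tag{3.1}$$

Here $E\in\mathbb R^{d\times d}$, $c,g\in\mathbb R^d$ and $e\in\mathbb R$ are fixed, and they form linear combinations of whole vectors. The current residual is determined by $x^t$ and is not counted as memory.

An *order* is a sequence $\sigma(1),\sigma(2),\dots$ in $\{1,\dots,m\}$. Starting from $(x^0,s^0)$, the scheme performs (3.1) and then (1.2) with $i=\sigma(t+1)$, for $t=0,1,\dots$. Unless stated otherwise, the order is cyclic: $\sigma(t)\equiv t\pmod m$.

**Definition 3.1.** A rule is *convergent* for given $m$, $\mu$ and $\sigma$ if $(x^t,\lambda^t)$ tends to a saddle point for every instance of (1.1) with $m$ blocks and every $(x^0,s^0)$.

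Replacing $A_i,b,\lambda,s_j$ by $H^{1/2}A_i,H^{1/2}b,H^{-1/2}\lambda,H^{-1/2}s_j$ turns $H$ into the identity. The definition is thus independent of $H$, and we take $H=I$ in all proofs.

Each subproblem is strongly convex. With

$$y^t:=\lambda^{t-1}-\mu(r^t-r^{t-1}),\tag{3.2}$$

its unique solution is characterized by

$$A_i^Ty^t\in\partial f_i(x_i^t),\qquad i=\sigma(t).\tag{3.3}$$

We associate three rational functions with a rule:

$$K(w)=e+w\,c^T(I-wE)^{-1}g,\qquad q(w)=(1-w)K(w),\qquad\rho(w)=\mu(1-w)^2+wq(w).\tag{3.4}$$

If $s^0=0$, the power series $\hat\lambda=\sum\lambda^tw^t$ and $\hat r=\sum r^tw^t$ satisfy $\hat\lambda=-K\hat r$. We call $q$ the *symbol* of the rule. Since $(1-w)^2=-w|1-w|^2$ on $\mathbb T$, we have

$$R(w):=-\bar w\rho(w)=\mu|1-w|^2-q(w)\qquad(w\in\mathbb T).\tag{3.5}$$

Every real rational function $q$ without a pole at $0$ is a symbol. Write $q=p/a$ with coprime real polynomials and $a(0)=1$. Put $d=\max\{1+\deg a,\deg p\}$, and expand $(1-w)a=1-\sum_{j=1}^d\alpha_jw^j$ and $p=\sum_{j=0}^dp_jw^j$. The *multistep rule of $q$* is

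$$\lambda^t=s_1^t-p_0Hr^t,\qquad s_j^{t+1}=s_{j+1}^t+\alpha_j\lambda^t-p_jHr^t\quad(1\le j\le d),$$

where $s_{d+1}^t=0$. It has memory $d$ and symbol $q$. For every $s^0$ it satisfies

$$\big((1-W)a\,\lambda\big)^t=-H(p\,r)^t\qquad(t\ge d).\tag{3.6}$$

Our main example uses $d_-=\lfloor m/2\rfloor$, $d_+=\lceil m/2\rceil$ and

$$q(w)=1+\gamma-\tfrac12\big(w^{d_-}+w^{d_+}\big).\tag{3.7}$$

Its multistep rule has memory $\lceil m/2\rceil$ and can be written as follows.

> **Algorithm 1: The half-sweep updating scheme for (1.1)**
>
> **Input:** $\gamma\in(0,1)$, $\mu\ge(d_-^2+d_+^2)/2$, $H\succ0$, and arbitrary $x^0,\lambda^{-1},r^{-1},\dots,r^{-d_+}$.
>
> **For** $t=0,1,2,\dots$
>
> 1. Set $r^t=\sum_jA_jx_j^t-b$.
> 2. Set $\lambda^t=\lambda^{t-1}-(1+\gamma)Hr^t+\frac12H\big(r^{t-d_-}+r^{t-d_+}\big)$.
> 3. Solve (1.2) for the block $i\equiv t+1\pmod m$, and keep the other blocks.

*Remark 3.1.* For $m=2$ and $\mu=1$, Algorithm 1 is the method of [12]. In general, a constant residual $r$ moves the multiplier by $m\gamma Hr$ per sweep. For the smallest listed $\mu$, the ratio of the proximal weight to this dual step is about $m/(4\gamma)$, which has the same order in $m$ as in proximal Jacobian splitting [7].

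## 4. Convergence

The analysis rests on two conditions on the symbol.

- **(C1)** $q$ has no pole in $\overline{\mathbb D}$, and $\gamma:=q(1)>0$.
- **(C2)** $q(\omega)$ is real whenever $\omega^m=1$.

In this section we assume both and consider the multistep rule of $q=p/a$. For $\eta\ge0$ and $w\in\mathbb T$, define

$$\Psi(w)=R(w)+\frac{q(w)-q(1/w)}{1-w^m}-2\eta\operatorname{Re}\big(w^mR(w)\big).\tag{4.1}$$

By (C2), the singularities of the quotient on $\mathbb T$ are removable. We also put

$$S(w)=1+w+\dots+w^{m-1},\qquad D(w)=1+\eta(1-w^m).$$

Note that $a\rho$ is a polynomial. The first lemma is purely algebraic.

**Lemma 4.1.** *The function $\Psi$ is real. Suppose that $\kappa:=\min_{\mathbb T}\Psi>0$. For an arbitrary sequence $u$, let*

$$z=(1-W)a\,u,\qquad r=(1-W^m)a\,u,\qquad\tilde y=Sa\rho\,u.\tag{4.2}$$

*There is a form $V^t$ as in Lemma 2.1, with coefficients independent of $u$, such that*

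$$V^t-V^{t-1}+\kappa\|r^t\|^2\le2\big\langle z^t,(D\tilde y)^t\big\rangle,\tag{4.3}$$

$$V^t\ge m\gamma\,\|(au)^t\|^2.\tag{4.4}$$

*Proof.* On $\mathbb T$ we have $(1-w^m)+(1-\bar w^m)=|1-w^m|^2$ and $\bar R-R=q-\bar q$. Hence

$$2\operatorname{Re}\big[(1-w^m)R\big]=|1-w^m|^2R+(1-\bar w^m)(q-\bar q).$$

Moreover, $(1-w^m)^2=-w^m|1-w^m|^2$ and $(1-\bar w)S\rho=(1-w^m)R$. These identities give

$$2\operatorname{Re}\big[\overline{(1-w)a}\;DSa\rho\big]=|a|^2\,|1-w^m|^2\,\Psi.\tag{4.5}$$

In particular, $\Psi$ is real.

By (C2), $1-w^m$ divides $p(w)a(1/w)-p(1/w)a(w)$. Therefore $|a|^2(\Psi-\kappa)$ is a nonnegative Laurent polynomial on $\mathbb T$ with real coefficients. Write it as $|\psi|^2$ using (F3). By (4.5) and Lemma 2.1, there is a form $V^t$ with

$$2\big\langle z^t,(D\tilde y)^t\big\rangle=V^t-V^{t-1}+\kappa\|r^t\|^2+\big\|((1-W^m)\psi u)^t\big\|^2.\tag{4.6}$$

This proves (4.3).

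Let $v_0$ be the sum of the coefficients of $V^t$, and apply (4.6) to the scalar sequence $u^t=t$. Then $z^t=a(1)$ and $(D\tilde y)^t=m\gamma a(1)t+O(1)$. The two squares in (4.6) are constant, and $V^t-V^{t-1}=2v_0t+O(1)$. It follows that $v_0=m\gamma a(1)^2$.

Now fix any $u$ and $t$. Keep $u^n$ for $n\le t$, and redefine the later terms recursively so that $(au)^n=(au)^t$ for $n>t$. Then $z^n=0$ for $n>t$, so $V^n\le V^t$ by (4.3). By (F2), $u^n\to(au)^t/a(1)$. Thus $V^n\to m\gamma\|(au)^t\|^2$, which proves (4.4). □

We next connect (4.2) with the iterates. Fix a saddle point $(x^*,\lambda^*)$. For $t\ge1$ and $i=\sigma(t)$, set

$$z^t=A_i(x_i^t-x_i^*),\qquad\tilde\lambda^t=\lambda^*-\lambda^t,\qquad\tilde y^t=\lambda^*-y^t,$$

$$\Gamma^t=-\langle z^t,\tilde y^t\rangle,\qquad B^t=f_i(x_i^*)-f_i(x_i^t)+\langle y^t,z^t\rangle.$$

The inclusions (3.3) and (2.1) give, respectively,

$$B^t\ge0,\qquad\Gamma^t-B^t=f_i(x_i^t)-f_i(x_i^*)-\langle\lambda^*,z^t\rangle\ge0.\tag{4.7}$$

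**Lemma 4.2.** *There are real polynomials $P_1,P_2$, depending only on $q$ and $m$, such that $u=P_1z+P_2\tilde\lambda$ satisfies (4.2) for all large $t$. If $\kappa>0$, then $\mathcal E^t:=V^t+2\eta\sum_{j=0}^{m-1}B^{t-j}$ satisfies, for all large $t$,*

$$m\gamma\|(au)^t\|^2\le\mathcal E^t\le\mathcal E^{t-1}-\kappa\|r^t\|^2-2\Gamma^t.\tag{4.8}$$

*Proof.* All identities below are meant for large $t$. Any $m$ consecutive steps update each block once, so $r=Sz$. By (3.6), $(1-W)a\tilde\lambda=pSz$.

The polynomials $(1-w)a$ and $pS$ are coprime. Indeed, $a$ and $p$ are coprime, $a$ has no zero on $\mathbb T$, and $p(1)S(1)\ne0$. Choose $P_1,P_2$ with $P_1(1-w)a+P_2pS=1$. Then

$$(1-W)a\,u=z,\qquad pS\,u=\tilde\lambda.\tag{4.9}$$

Together with $r=Sz$ and $\tilde y=W\tilde\lambda+\mu(1-W)r$, this yields (4.2).

Steps $t$ and $t-m$ update the same block $i$. Hence (3.3) gives

$$f_i(x_i^t)\ge f_i(x_i^{t-m})+\langle y^{t-m},z^t-z^{t-m}\rangle,$$

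which is equivalent to $B^t-B^{t-m}\le\langle z^t,y^t-y^{t-m}\rangle$. Consequently,

$$\big\langle z^t,(D\tilde y)^t\big\rangle\le-\Gamma^t-\eta(B^t-B^{t-m}).$$

Substituting this into (4.3) proves the second inequality of (4.8). The first follows from (4.4) and (4.7). □

**Theorem 4.3.** *Assume (C1), (C2), and that $\Psi>0$ on $\mathbb T$ for some $\eta\ge0$. Then the multistep rule of $q$ is convergent for $m$ blocks in cyclic order. Moreover, $\sum_t\|r^t\|^2<\infty$, and the averages $\bar x^n=\frac1n\sum_{t=m}^{m+n-1}x^t$ satisfy*

$$\Big\|\sum_iA_i\bar x_i^n-b\Big\|+\big|f(\bar x^n)-f(x^*)\big|=O(1/n).$$

*Proof.* By (4.8), the sequence $au$ is bounded, and $\|r^t\|^2$ and $\Gamma^t$ are summable. By (F2) and (4.9), the sequences $u$, $z$ and $\tilde\lambda$ are bounded. Since each $A_i$ has full column rank, $(x^t,\lambda^t)$ is bounded.

From $r^t\to0$ we obtain $x^t-x^{t-1}\to0$. By (3.6) and (F2), also $\lambda^t-\lambda^{t-1}\to0$, and then $y^t-\lambda^t\to0$ by (3.2).

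Let $(x^{t_k},\lambda^{t_k})\to(x^\infty,\lambda^\infty)$. For every fixed $j$,

$$(x^{t_k-j},\lambda^{t_k-j},y^{t_k-j})\to(x^\infty,\lambda^\infty,\lambda^\infty).\tag{4.10}$$

Each block is updated at one of the times $t_k-m+1,\dots,t_k$, and the graph of $\partial f_i$ is closed. Thus (3.3) and $r^t\to0$ show that $(x^\infty,\lambda^\infty)$ satisfies (2.1).

Now use this point as $(x^*,\lambda^*)$. By (4.10), $u^{t_k-j}\to0$ and $\Gamma^{t_k-j}\to0$ for each $j$. In view of (4.7), $\mathcal E^{t_k}\to0$. Since $\mathcal E^t$ is eventually nonincreasing, it tends to zero. Then (4.8), (F2) and (4.9) give $u^t\to0$, $z^t\to0$ and $\tilde\lambda^t\to0$. This proves convergence.

Finally, the partial sums of $r=(1-W^m)au$ are bounded, so the residual of $\bar x^n$ is $O(1/n)$. The function

$$G(x)=f(x)-f(x^*)-\Big\langle\lambda^*,\sum_iA_ix_i-b\Big\rangle$$

is convex and nonnegative. For $t\ge m$, (4.7) gives $G(x^t)\le\sum_{j=0}^{m-1}\Gamma^{t-j}$, which is summable. Jensen's inequality yields $G(\bar x^n)=O(1/n)$, and the objective estimate follows. □

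**Theorem 4.4.** *For every $m\ge1$, $\gamma\in(0,1)$ and $\mu\ge(d_-^2+d_+^2)/2$, Algorithm 1 is convergent and satisfies the estimates of Theorem 4.3.*

*Proof.* The symbol (3.7) satisfies (C1). Since $d_-+d_+=m$,

$$q(w)-q(1/w)=\tfrac12\big(w^{-d_-}+w^{-d_+}\big)(1-w^m),$$

so (C2) holds. Take $\eta=0$ and $w=e^{\mathrm i\vartheta}$. Using $1-\cos n\vartheta\le n^2(1-\cos\vartheta)$, we find

$$\begin{aligned}\Psi(w)&=2\mu(1-\cos\vartheta)-1-\gamma+\cos d_-\vartheta+\cos d_+\vartheta\\&\ge1-\gamma+(2\mu-d_-^2-d_+^2)(1-\cos\vartheta)>0.\end{aligned}$$

Theorem 4.3 applies. □

**Theorem 4.5.** *Assume (C1), (C2) and $q'(1)<0$. Then there is $\mu_0$, depending only on $q$ and $m$, such that the multistep rule of $q$ is convergent for $m$ blocks in cyclic order whenever $\mu\ge\mu_0$.*

*Proof.* We can write

$$\Psi(w)=\mu|1-w|^2(1-2\eta\operatorname{Re}w^m)+\Psi_0(w),$$

where $\Psi_0$ is continuous, does not depend on $\mu$, and satisfies

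$$\Psi_0(1)=(2\eta-1)\gamma-2q'(1)/m.$$

Choose $\eta\in[0,\frac12)$ with $\Psi_0(1)>0$. Then $\Psi>0$ on a fixed neighborhood of $1$ for every $\mu>0$. Outside this neighborhood, the coefficient of $\mu$ is bounded below by a positive number. Hence $\Psi>0$ on $\mathbb T$ for large $\mu$, and Theorem 4.3 applies. □

## 5. Necessary conditions for convergence

We return to an arbitrary rule (3.1). Two problems with a single constraint already force (C1).

**Lemma 5.1.** *If a rule is convergent for some $m$, $\mu$ and $\sigma$, then (C1) holds and $\rho$ has no zero in $\overline{\mathbb D}$.*

*Proof.* Let $l=1$, $A_i=1$ and $b=0$.

First take $\theta_i=0$, $\mathcal X_i=\{0\}$, $x^0=0$ and $s^0=g$. Then $r^t=0$, and $\lambda^t=c^TE^tg$ must converge. So the Taylor coefficients of $K$ converge, and those of $q$ tend to zero. By (F1), $q$ has no pole in $\overline{\mathbb D}$.

Next take $\theta_i(x_i)=-x_i$, $\mathcal X_i=\mathbb R$, $s^0=0$ and $r^0=1/\mu$. This instance has the saddle point $(0,-1)$. By (3.3), $y^t=-1$, that is, $\mu(r^t-r^{t-1})=\lambda^{t-1}+1$. In terms of power series,

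$$\mu(1-w)\hat r-1=-wK\hat r+\frac w{1-w}.$$

Thus $\hat r=1/\rho$. Since $r^t\to0$, the function $\rho$ has no zero in $\overline{\mathbb D}$. It is real and continuous on $[0,1]$ with $\rho(0)=\mu>0$, so $q(1)=\rho(1)>0$. □

When the conclusions of Lemma 5.1 hold, the function

$$h(w)=\frac{(1-w)^2}{\rho(w)}=\sum_{n\ge0}h_nw^n\tag{5.1}$$

is analytic near $\overline{\mathbb D}$. Its only zero in $\overline{\mathbb D}$ is $w=1$, where $h(w)\sim(1-w)^2/\gamma$.

Let $\sigma$ have period $L$, and extend it periodically to all integers. We identify $L$-periodic scalar sequences with $\mathbb C^L$ and write $P$ for the backward shift on this space. Let $X\in\mathbb R^{L\times m}$ have entries $X_{ti}=1$ if $\sigma(t)=i$, and $X_{ti}=0$ otherwise. The next lemma is the source of all our lower bounds.

**Lemma 5.2.** *Suppose that the conclusions of Lemma 5.1 hold and that $C=X^Th(P)X$ is not symmetric positive semidefinite. Then there is an instance with $l=3$, $\mathcal X_i=\mathbb R$, $\theta_i=0$ and $b=0$ on which the scheme with order $\sigma$ has an unbounded trajectory.*

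*Proof.* **Step 1: the instance.** We claim that, for some $U\in\mathbb R^{m\times2}$, the matrix $U^TCU$ has an eigenvalue outside $[0,\infty)$. If $v^TCv<0$ for some real $v$, take $U=(v,0)$.

Otherwise $C$ is not symmetric, and it has a principal submatrix

$$C_0+\begin{pmatrix}0&\beta\\-\beta&0\end{pmatrix},\qquad C_0=C_0^T\succeq0,\quad\beta\ne0.$$

Congruence by a matrix of determinant one preserves the skew part. A rotation followed by a scaling $\operatorname{diag}(\tau,1/\tau)$ turns $C_0$ into $\operatorname{diag}(c_1,c_2)$ with $|c_1-c_2|<2|\beta|$. The resulting matrix has nonreal eigenvalues, which proves the claim.

Let $v_i^T$ be the rows of $U$. For small $\epsilon>0$, we use the nearly parallel columns $A_i=(1,\epsilon v_i^T)^T$.

**Step 2: a characteristic root.** Define $J:\mathbb C^L\to(\mathbb C^2)^L$ by $(J\delta)^t=v_{\sigma(t)}\delta^t$. Put $\xi=1-\epsilon\zeta$ and consider

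$$N_\epsilon(\zeta)=h(\xi P)\otimes I_2+\epsilon^2J\,h(\xi P)J^T.$$

Split $(\mathbb C^2)^L$ orthogonally into constant sequences and sequences of mean zero. Locally uniformly in $\zeta\in\mathbb C$, the diagonal block on the constant sequences is

$$\epsilon^2\Big(\frac{\zeta^2}\gamma I_2+\frac1LU^TCU+O(\epsilon)\Big).$$

The off-diagonal blocks are $O(\epsilon^2)$. The other diagonal block tends to an invertible matrix, because $h$ does not vanish at the $L$-th roots of unity other than $1$. Therefore $\epsilon^{-4}\det N_\epsilon(\zeta)$ converges locally uniformly to a nonzero multiple of

$$\det\Big(\frac{\zeta^2}\gamma I_2+\frac1LU^TCU\Big).$$

By Step 1, this polynomial has a zero $\zeta_0$ with $\operatorname{Re}\zeta_0>0$. Hurwitz's theorem gives zeros $\zeta_\epsilon\to\zeta_0$ of $\det N_\epsilon$. For small $\epsilon$, the corresponding $\xi$ satisfies $|\xi|<1$, and $|\xi|\to1$ as $\epsilon\to0$. Fix $\epsilon$ so small that, in addition, $E$ has no eigenvalue of modulus $1/|\xi|$. Choose $\chi\ne0$ with $N_\epsilon(\zeta_\epsilon)\chi=0$.

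**Step 3: the trajectory.** For $t\in\mathbb Z$, define

$$y^t=\xi^{-t}\begin{pmatrix}-\epsilon v_{\sigma(t)}^T\chi^t\\\chi^t\end{pmatrix}.$$

Then $A_{\sigma(t)}^Ty^t=0$, which is (3.3). On sequences of the form $\xi^{-t}$ times an $L$-periodic sequence, $W$ acts as $\xi P$. Within this space we may therefore define

$$r=-\frac{1-W}{\rho(W)}\,y,\qquad s=-W(I-WE)^{-1}g\,r,\qquad\lambda=-K(W)r.$$

These sequences satisfy (3.1), and they satisfy (3.2) by the definition of $\rho$.

Put $\delta=\epsilon h(\xi P)J^T\chi$. The equation for $\chi$ reads $-(h(\xi P)\otimes I_2)\chi=\epsilon J\delta$. Since $h(\xi P)$ is invertible, $\delta\ne0$. Moreover,

$$r^t-r^{t-1}=-(h(W)y)^t=\xi^{-t}\delta^tA_{\sigma(t)}.$$

Define $x_i^t=\sum_{n\le t,\ \sigma(n)=i}\xi^{-n}\delta^n$, which converges because $|\xi|<1$. Only block $\sigma(t)$ changes at time $t$, and $\sum_iA_ix_i^t=r^t$. We have obtained an unbounded complex trajectory. On this instance the scheme is linear with real coefficients, so its real or imaginary part is an unbounded real trajectory. □

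**Theorem 5.3.** *Consider a stationary rule with symbol $q$, and $m$ blocks in cyclic order.*

(i) *If the rule is convergent for some $\mu>0$, then (C1) and (C2) hold, and*

$$\mu|1-\omega|^2>q(\omega)\qquad(\omega^m=1,\ \omega\ne1).\tag{5.2}$$

(ii) *If it is convergent for arbitrarily large values of $\mu$, then also $q'(1)\le0$.*

*Proof.* (i) Lemma 5.1 gives (C1). For the cyclic order, $L=m$ and $X=I$. By Lemma 5.2, $h(P)$ is symmetric positive semidefinite, so its eigenvalues $h(\omega)$, $\omega^m=1$, are real and nonnegative. For $\omega\ne1$ they are nonzero, and

$$\frac1{h(\omega)}=\mu-\frac{q(\omega)}{|1-\omega|^2}.$$

This proves (C2) and (5.2).

(ii) Put $\epsilon=\mu^{-1/2}$. We have $\rho(e^\zeta)=0$ whenever $2\sinh(\zeta/2)=\mathrm i\epsilon\sqrt{q(e^\zeta)}$. By the implicit function theorem, this equation has a solution

$$\zeta=\mathrm i\epsilon\sqrt\gamma-\tfrac12q'(1)\epsilon^2+O(\epsilon^3).$$

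If $q'(1)>0$, then $|e^\zeta|<1$ for large $\mu$, contrary to Lemma 5.1. □

Theorems 4.5 and 5.3 thus decide whether a multistep rule is convergent for all large $\mu$, except when (C1) and (C2) hold and $q'(1)=0$.

*Remark 5.1.* The symbol $1+\gamma-w$ of (1.3) satisfies (C2) exactly when $m\le2$. The inner update $\lambda^t=\lambda^{t-1}-\mu H(r^t-r^{t-1})$ of [6, Algorithm 1] has symbol $\mu(1-w)$. Used alone, it violates (C1) for every $m$ and (C2) for $m\ge3$.

*Remark 5.2.* For the symbol (3.7) with $m\ge2$ and $\omega=e^{2\pi\mathrm i/m}$, we have $q(\omega)\ge1+\gamma$. Then (5.2) forces $\mu>(1+\gamma)m^2/(4\pi^2)$. The order $m^2$ of the weight in Algorithm 1 therefore cannot be lowered for that rule.

## 6. The least memory

### 6.1. Cyclic order

For a nonempty set $\mathcal M$ of positive integers, let

$$\Omega(\mathcal M)=\{-1\}\cup\{\omega\in\mathbb C:\ \omega^m=1\text{ for some }m\in\mathcal M\}.$$

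We say that a rule *serves* $\mathcal M$ if, for each $m\in\mathcal M$, it is convergent for $m$ blocks in cyclic order with some $\mu>0$.

**Theorem 6.1.** *If $\mathcal M$ is finite, the least memory of a stationary rule serving $\mathcal M$ is $\frac12|\Omega(\mathcal M)|$. It is attained with one value of $\mu$ for all $m\in\mathcal M$. No stationary rule serves an infinite set $\mathcal M$.*

*Proof.* Let a rule with memory $d$ serve $\mathcal M$. By Cramer's rule, the numerator and denominator of $K$ have degree at most $d$. By (C1), $K$ has a pole at $1$. Hence $q=p/a$ with $\deg p\le d$, $\deg a\le d-1$, and $a$ free of zeros in $\overline{\mathbb D}$. The Laurent polynomial

$$F(w)=p(w)a(1/w)-p(1/w)a(w)$$

has exponents between $-d$ and $d$. It vanishes at $-1$, and by Theorem 5.3 it vanishes on the rest of $\Omega(\mathcal M)$.

Suppose that $F\equiv0$. Then $q(w)=q(1/w)$, so $q$ has no pole on the Riemann sphere and equals the constant $\gamma$. The two zeros of $\rho=\mu(1-w)^2+\gamma w$ then have product $1$, which contradicts Lemma 5.1. Thus $F\not\equiv0$, and $|\Omega(\mathcal M)|\le2d$. In particular, $\mathcal M$ is finite.

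Conversely, let $\mathcal M$ be finite. The set $\Omega(\mathcal M)$ consists of $\pm1$ and conjugate pairs $e^{\pm\mathrm i\vartheta_k}$, $k=1,\dots,d-1$, where $2d=|\Omega(\mathcal M)|$. The Laurent polynomial

$$\Theta(w)=(w^{-1}-w)\prod_{k=1}^{d-1}\big(w+w^{-1}-2\cos\vartheta_k\big)$$

vanishes on $\Omega(\mathcal M)$ and changes sign under $w\mapsto1/w$. Therefore $\Theta=\sum_{j=1}^d\tau_j(w^{-j}-w^j)$ with real $\tau_j$. Define

$$q(w)=1+\sum_{j=1}^d\tau_j(1-w^j).$$

Then (C1) holds and $q(w)-q(1/w)=\Theta(w)$. This gives (C2) for every $m\in\mathcal M$, as well as

$$q'(1)=\tfrac12\Theta'(1)=-\prod_k(2-2\cos\vartheta_k)<0.$$

The multistep rule of $q$ has memory $d$. By Theorem 4.5, it is convergent for all $m\in\mathcal M$ once $\mu$ is large enough. □

**Corollary 6.2.** *The least memory of a stationary rule serving $\{m\}$ is $\lceil m/2\rceil$, and Algorithm 1 attains it. For $M\ge2$, the least memory of a stationary rule serving $\{1,\dots,M\}$ is*

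$$\frac12\sum_{n=1}^M\varphi(n)=\frac{3M^2}{2\pi^2}+O(M\log M).$$

*Proof.* The set $\Omega(\{m\})$ has $m$ elements for even $m$ and $m+1$ for odd $m$. There are $\varphi(n)$ roots of unity of order exactly $n$. The asymptotic formula is [10, Theorem 330]. □

For $M=2,\dots,8$, these memories are $1,2,3,5,6,9,11$. One could instead pad every problem with dummy blocks until it has $M$ of them, but the added idle steps would depend on $m$ and mark the end of each sweep.

*Remark 6.1.* The half-sweep delay is forced among rules of least memory with a polynomial symbol. If $\deg q\le\lceil m/2\rceil$ and (C2) holds, then $q(w)-q(1/w)$ is determined up to a factor by its zeros $\Omega(\{m\})$. Hence $q$ is a constant plus a multiple of $w^{d_-}+w^{d_+}$.

### 6.2. Reshuffled orders

Call an order *reshuffled* if each sweep $\sigma(km+1),\dots,\sigma(km+m)$ is a permutation of the blocks.

**Theorem 6.3.** *Let $m\ge3$. For every stationary rule and every $\mu>0$, there is a periodic reshuffled order for which the rule is not convergent.*

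*Proof.* Suppose that the rule is convergent for all such orders. Then Lemma 5.1 applies, and the matrix $C$ of Lemma 5.2 is symmetric for each of them.

Fix $n\ge2$. Since $m\ge3$, we can write $n=km+j$ with $k\ge1$ and $|j|\le m-2$. Choose $t$ with $t,t+j\in\{1,\dots,m-1\}$. The times $t,t+1$ lie in the first sweep, and the times $t+n,t+n+1$ lie together in a later one.

Let $L$ be a large multiple of $m$. Choose an $L$-periodic reshuffled order with blocks $1,2$ at the first pair of times and blocks $1,3$ at the second pair. Swapping the first or the second pair in every period adds to $X$, respectively,

$$X'=(\mathbf e_t-\mathbf e_{t+1})(\mathbf e_2-\mathbf e_1)^T,\qquad X''=(\mathbf e_{t+n}-\mathbf e_{t+n+1})(\mathbf e_3-\mathbf e_1)^T.$$

Here $\mathbf e_i$ denotes a coordinate vector of the appropriate size. The four matrices $X$, $X+X'$, $X+X''$ and $X+X'+X''$ all give a symmetric $C$. Taking the alternating sum shows that

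$$X''^Th(P)X'+X'^Th(P)X''=\nu_n(\mathbf e_3-\mathbf e_1)(\mathbf e_2-\mathbf e_1)^T+\nu_{-n}(\mathbf e_2-\mathbf e_1)(\mathbf e_3-\mathbf e_1)^T$$

is symmetric, where

$$\nu_i=2h^L_i-h^L_{i-1}-h^L_{i+1},\qquad h^L_i=\sum_{i'\ge0,\ i'\equiv i\ (\mathrm{mod}\ L)}h_{i'}.$$

The vectors $\mathbf e_2-\mathbf e_1$ and $\mathbf e_3-\mathbf e_1$ are independent, so $\nu_n=\nu_{-n}$.

Let $L\to\infty$. By (F1), $h_i^L\to h_i$ for $i\ge0$ and $h_i^L\to0$ for $i<0$. Hence $2h_n=h_{n-1}+h_{n+1}$ for every $n\ge2$. The sequence $h_1,h_2,\dots$ is thus an arithmetic progression tending to zero, and so it vanishes. Then $h$ is constant, contradicting $h(0)=1/\mu$ and $h(1)=0$. □

*Remark 6.2.* Theorem 6.3 concerns the linear rules (3.1). Block-iterative projective splitting [4], which keeps data for each block and computes its steps nonlinearly, tolerates very general orders.

## 7. Concluding remarks

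Updating the Lagrange multiplier by one linear formula after every block can make cyclic splitting converge on all problems (1.1), with no correction step. Such a rule needs $\lceil m/2\rceil$ stored vectors, and this number suffices: the delay of one step in the symmetric ADMM is replaced by a delay of half a sweep, with a suitable proximal weight.

Three matters are left open. We have not classified the borderline symbols with $q'(1)=0$, although they do not affect the memory bounds. Theorem 6.3 treats worst-case orders and does not decide almost sure convergence under random reshuffling. Finally, we have not tested Algorithm 1 numerically and make no claim about its practical speed.
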